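# Sharp High-Temperature Limits of Hebbian Memory with Non-additive Dendrites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dendritic spikes allow a Hebbian network to recall patterns at noise levels where the Hopfield model fails. Here we determine how far this effect can be pushed at small extensive load. We study the network of Breuer, Timme and Memmesheimer, with load $\alpha$, Gaussian branch weights of positive variance, and Glauber dynamics at temperature $T$. The somatic input may be any sum of a passive (Lipschitz) part and an active part of range $2\Delta$. We let first the network size and then $T$ tend to infinity, with $\alpha T^2$ fixed. In this limit we prove a sharp transition at $T_c\simeq\Delta\sqrt{\kappa/\alpha}$. Below it, an overlap of order $1/T$ survives for an exponentially long time. Above it, all overlaps become $o(1/T)$ from every initial state. We find $\kappa$ for the original neuron with optimal dendritic threshold. We also find its supremum over all monotonic neurons, $0.1865\ldots$, and over all neurons of the above form, $0.243\ldots$. The last value is approached by an explicit non-monotonic neuron with weak branch disorder and suitably prepared initial states.

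Keywords: associative memory, nonlinear dendrites, critical temperature, nonequilibrium dynamics

## I. Introduction: Dendritic spikes and the noise tolerance of memory

An associative memory has to cope with noise in its units and with interference among its patterns. In the Hopfield model, retrieval ends at temperature $T=1$ and, according to replica theory, at load $\alpha\approx0.138$ [1,2]. Breuer, Timme and Memmesheimer [3] equipped its neurons with spiking dendritic branches and found much higher critical temperatures. For finitely many patterns and vanishing dendritic threshold, their theory gives retrieval at every temperature. This raises two questions. What limits the gain when the number of patterns is extensive? Could a different dendritic nonlinearity, or a deeper tree, do much better?

Existing methods do not settle these questions. Ref. [3] replaces the somatic input by an ensemble average and then applies mean-field theory. Mathematical results on the Hopfield capacity [4,5,6] use the energy function, which the dendritic network lacks. Recent work on dendritic capacity [7,8] concerns optimized or trained weights.

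Non-monotonic transfer functions are known to improve Hebbian memory [9]. They have been studied with equilibrium methods [10,11] and dynamical field theory [12]. Inoue [11] asked whether any shape outperforms the step-like non-monotonic one. Flow equations for the overlap and the crosstalk strength go back to Refs. [13,14] and were applied to non-monotonic neurons in Ref. [15], but they rest on closure assumptions. We know of no earlier proof of a retrieval boundary for the network of Ref. [3] at extensive load, or of a sharp bound over its possible nonlinearities.

In the first part of this article we show that two-variable flow equations become exact at high temperature, for a fixed realization of the disorder. In the second part we optimize them over all neurons. This gives upper bounds on the critical temperature and neurons that attain or approach them. The appendices contain the proofs.

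## II. Results

### A. Network model and admissible neurons

There are $N$ neurons with states $v_n=\pm1$ and $P=\lfloor\alpha N\rfloor$ patterns with independent, unbiased entries $\xi_n^p=\pm1$. The Hebbian couplings are $w_{n,m}=N^{-1}\sum_p\xi_n^p\xi_m^p$, with $w_{n,n}=0$. As in Ref. [3], branch $b\in\{1,\dots,B\}$ of neuron $n$ receives

$$u_{n,b}=B^{-1}\sum_m w_{n,m}\big(1+\sqrt V\,\zeta_{n,b,m}\big)v_m. \tag{1}$$

The $\zeta_{n,b,m}$ are quenched, independent standard Gaussians, and $V>0$ is the parameter called $\mathrm{Var}[w]$ there.

The somatic input is $G_n=F(u_{n,1},\dots,u_{n,B})$. We admit every $F$ of the form

$$F(u)=L(u)+\Delta\,[1+\Psi(u)],\qquad |\Psi|\le1,\quad L(0)=0,\quad |L(u)-L(u')|\le\sum_b|u_b-u_b'|. \tag{2}$$

The passive part $L$ does not amplify its input. The active part is any measurable function with values in $[0,2\Delta]$. We call a neuron *monotonic* if $F$ is nondecreasing in each argument.

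The *standard neuron* of Ref. [3] has $F=\sum_bf(u_b)$, where $f(u)=u$ for $u<\theta$ and $f(u)=D$ otherwise, with $0\le\theta<D$. It is of the form (2) with

$$L=\sum_b\min(u_b,\theta),\qquad \Psi=B^{-1}\sum_b\operatorname{sign}(u_b-\theta),\qquad 2\Delta=B(D-\theta). \tag{3}$$

Trees of such units, of any depth and with synapses on the terminal branches, are also included. For them, $L$ is obtained by replacing each $f$ by $\min(\cdot,\theta)$, and $2\Delta$ is the sum of all jumps $D-\theta$.

In each step a uniformly chosen neuron $n$ is set to $\pm1$ with probability $(1\pm a_n)/2$, where

$$a_n=\tanh[(G_n-\Theta)/T]. \tag{4}$$

One unit of time consists of $N$ steps. The overlaps are $m^p=N^{-1}\sum_n\xi_n^pv_n$.

### B. The critical temperature and its upper limits

We write

$$\gamma=\Delta/T,\qquad \alpha=\lambda\gamma^2,\qquad y_p=m^p/\gamma, \tag{5}$$

and keep $B$, $V$, $\Delta$, $\Theta$ and $\lambda>0$ fixed. The functions $L$ and $\Psi$ may be chosen anew for each $T$, but do not depend on the disorder. After a transient, all overlaps are $O(\gamma)$ (App. A3), so $\gamma$ is the scale on which retrieval is measured.

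An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$ for large $N$. The probability refers to patterns, branch weights and updates, and $c>0$ may depend on $T$.

- The network **forgets** if, for every $\varepsilon>0$ and all sufficiently large $T$, there is a time $t_0$ independent of $N$ such that w.o.p. $\max_p|m^p(t)|\le\varepsilon\gamma$ for $t_0\le t\le e^{cN}$. This must hold for any initial state, even one chosen with knowledge of the disorder.
- The network **retrieves** from a given initial state if there is $\mu_{\min}>0$ such that, for every $\varepsilon>0$ and all sufficiently large $T$, w.o.p. $m^1(t)\ge\mu_{\min}\gamma$ and $\max_{p\ge2}|m^p(t)|\le\varepsilon\gamma$ for $0\le t\le e^{cN}$.

A *cue* is a copy of $\xi^1$ whose entries are flipped independently with probability $(1-m_0)/2$, where $\gamma\le m_0\le1$.

Let $z$ be a standard Gaussian with density $\varphi$ and distribution function $\Phi$, and let $\xi$ be an independent random sign. For $H:\mathbb R\to[-1,1]$ and $x>0$ put

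$$A_H(x)=\mathrm E[\xi H(\xi x+z)],\qquad K_H(x)=A_H(x)-xA_H'(x). \tag{6}$$

For $H=\operatorname{sign}$ these are $A(x)=2\Phi(x)-1$ and $K(x)=A(x)-2x\varphi(x)$. Both are positive and increasing. Define

$$\kappa(W)=\sup_{x>0}\Big[\frac{x^2}{A(x)K(x)}+\frac{Wx^2}{A(x)^2}\Big]^{-1},\qquad \kappa_*=\sup_{x>0}\,\sup_{|H|\le1}\frac{A_H(x)K_H(x)}{x^2}. \tag{7}$$

**Result 1 (standard neuron).** If $\lambda>\kappa(V)$, the network forgets for every choice of $\theta\ge0$, with $D=\theta+2\Delta/B$. If $\lambda<\kappa(V)$ and $\theta T$ is sufficiently small, it retrieves from a cue.

**Result 2 (monotonic neurons).** If $\lambda>\kappa(V/B)$, the network forgets for every monotonic neuron of the form (2). If $\lambda<\kappa(V/B)$, it retrieves from a cue for the neuron $F=f(\sum_bu_b)$ with $\theta=0$ and $D=2\Delta$.

**Result 3 (arbitrary neurons).** If $\lambda>\kappa_*$, the network forgets for every neuron of the form (2), whatever $B$ and $V>0$. If $\lambda<\kappa_*$ and $V/B$ is sufficiently small, there are such a neuron and a disc in $(0,\infty)^2$ with the following property. The network retrieves from any initial state that is chosen independently of $\zeta$, has $\big(y_1,(\sum_{p\ge2}y_p^2)^{1/2}\big)$ in the disc, and has $\max_{p\ge2}|y_p|\to0$ as $T\to\infty$. Such states exist w.o.p.

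In this sense $T_c\simeq\Delta\sqrt{\kappa/\alpha}$ as $\alpha\to0$. Numerical evaluation of Eq. (7) gives the following values, which are not used in the proofs.

| Neuron | $\kappa$ | $T_c\sqrt\alpha/\Delta$ |
|---|---|---|
| Standard, $V=0.1$ as in Ref. [3] | 0.176 | 0.419 |
| Best monotonic, $V/B\to0$ | 0.187 | 0.432 |
| Best overall, $V/B\to0$ | 0.244 | 0.494 |

### C. Reduction to signal and crosstalk

The neuron enters the macroscopic dynamics through its *gain*

$$g(s)=\mathrm E\,\Psi\Big(\tfrac\gamma B(s+\sqrt{\lambda V}z_1),\dots,\tfrac\gamma B(s+\sqrt{\lambda V}z_B)\Big), \tag{8}$$

with independent standard Gaussians $z_b$. This is the rescaled active part of the effective input of Ref. [3].

We say that $g$ has *width* $W$ if $g(s)=\mathrm E\,h(s+\sqrt{\lambda W}z)$ for some $|h|\le1$. Splitting $(z_1,\dots,z_B)$ into its mean and the orthogonal part shows that every gain has width $V/B$. Each derivative of $g$ is therefore bounded independently of $\Psi$ and $T$. The standard neuron has width $V$, with $h(s)=\operatorname{sign}(s-B\theta/\gamma)$.

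Let $\mu$ be one rescaled overlap, and let $\sigma$ be the Euclidean norm of the many individually small ones. Apps. A1–A3 show that these follow

$$\dot\mu=-\mu+\mathrm E[\xi g(\xi\mu+\sigma z)],\qquad \dot\sigma=\frac\lambda\sigma-(1-\chi)\sigma,\qquad \chi=\mathrm E\,g'(\xi\mu+\sigma z), \tag{9}$$

up to errors that vanish with $\gamma$. These are flow equations of the type in Ref. [14], with Gaussian crosstalk. If further overlaps are large, they replace $g$ by a time-dependent mixture of its translates. Upper bounds that allow time-dependent gains therefore cover mixture states and oscillations as well.

For a gain of width $W$ and $\mu>0$, put $\tau^2=\sigma^2+\lambda W$, $x=\mu/\tau$, $X=\mu/\sigma$ and $H(s)=h(\tau s)$. Then $\chi=A_H'(x)/\tau$, and Eq. (9) becomes

$$\dot\mu=A_H(x)-\mu,\qquad \dot X=\frac X{\mu^2}\big[\mu K_H(x)-\lambda X^2\big],\qquad \frac1{x^2}=\frac1{X^2}+\frac{\lambda W}{\mu^2}. \tag{10}$$

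The stationary points of these equations lead to Eq. (7).

The term $\lambda/\sigma$ in Eq. (9) is the thermal excitation of the patterns that are not being recalled. Replacing each field by its time average removes this term. For the standard neuron with $\theta=0$, the equation without crosstalk is $\mu=\operatorname{erf}(\mu/\sqrt{2\lambda V})$, which has a positive solution up to $\lambda=2/(\pi V)$. At $V=0.1$, this overestimates the critical load by a factor of about 36.

### D. A Lyapunov function for all dendritic nonlinearities

Let $\lambda>\kappa_*$ and fix $\kappa\in(\kappa_*,\lambda)$. For each $x$, the pairs $(A_H,K_H)$ form a convex set that lies below the hyperbola $A_HK_H=\kappa x^2$. A tangent to the hyperbola separates the two. App. A4 thus provides a continuous function $\nu(x)>0$ with

$$\frac{A_H(x)}{\nu(x)}+\frac{\nu(x)K_H(x)}{\kappa x^2}\le2\qquad\text{for all }|H|\le1. \tag{11}$$

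Every gain has width $0$, so we may use Eq. (10) with $x=X$. Set

$$\Lambda=\ln\mu+\int_1^x\frac{\nu(s)^2}{\kappa s^3}\,ds .$$

For every gain, constant in time or not,

$$\dot\Lambda=\frac\nu\mu\Big[\frac{A_H}\nu+\frac{\nu K_H}{\kappa x^2}\Big]-1-\frac\lambda\kappa\frac{\nu^2}{\mu^2}\le2\frac\nu\mu-1-\frac\lambda\kappa\frac{\nu^2}{\mu^2}\le\frac\kappa\lambda-1<0. \tag{12}$$

This forces the signal to decay.

### E. Optimal shape of the dendritic nonlinearity

The supremum over $H$ in Eq. (7) is attained by

$$H(s)=\operatorname{sign}(s)\operatorname{sign}(s_0-|s|), \tag{13}$$

for which $A_H(x)=2[\Phi(s_0-x)-\Phi(-x)+\Phi(-s_0-x)]-1$ (App. A7). Numerically, the optimum lies at $x\approx1.7$ and $s_0\approx3.0$. Such a neuron follows moderate inputs and opposes very large ones, which contain much crosstalk. Thus the step-like shape studied in Ref. [11] is optimal in the present limit.

## III. Conclusion: Spike amplitude and load set the thermal limit

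At small extensive load, dendritic spikes raise the critical temperature to the order $\Delta/\sqrt\alpha$, and no neuron of the form (2) does better. The standard neuron with a low dendritic threshold is already close to the best constant. At equal $\Delta$ and $V=0.1$, monotonic neurons can improve its critical temperature by about 3%, and arbitrary neurons by about 18%. With the spike height per branch fixed and $\theta$ optimized, $T_c$ is proportional to $B$. The intermediate optimal branch number of Ref. [3], obtained at fixed $\theta$, does not appear in this limit.

Our results are asymptotic in $T$, and they bound the residual overlaps by $o(\gamma)$ without showing that they vanish. We have not shown that the optimal non-monotonic neuron reaches its retrieval state from a cue. Ref. [15] points out the same distinction for non-monotonic point neurons. Non-Hebbian weights and the separate routing of excitation and inhibition lie outside Eq. (1), and they may allow higher temperatures.

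## Appendices

Throughout, $\gamma$ is small and $N$ is large depending on $\gamma$. The constants $C$ and those implied by $O(\cdot)$ do not depend on $T$, $N$, $L$ or $\Psi$. The $N\times P$ pattern matrix $\Xi$ has rows $\xi_n$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^P$, $e_p$ for its unit vectors, and $\|q\|^2=N^{-1}\sum_nq_n^2$ for $q\in\mathbb R^N$. Further, $y_\perp=y-y_1e_1$, and $\Psi_n$ is the value of $\Psi$ at neuron $n$. Finally, $\Gamma(y)=\mathrm E[\boldsymbol\xi\,g(\boldsymbol\xi\cdot y)]$ with $\boldsymbol\xi$ uniform on $\{\pm1\}^P$.

### A1. Properties of the quenched disorder

With $s_n^2=\sum_mw_{n,m}^2$, Eq. (1) reads

$$Bu_{n,b}=\gamma\,\xi_n\cdot y-(P/N)v_n+\sqrt V\,s_nz_{n,b}(v). \tag{A1}$$

For fixed patterns and fixed $v$, the $z_{n,b}(v)$ are independent standard Gaussians. The following five statements hold w.o.p.

**(a)** *If $\hat\Xi$ is $\Xi$ with an additional column of ones, then $N^{-1}\hat\Xi^\top\hat\Xi$ is within $C\gamma$ of the identity in operator norm.*

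Multiplying the rows by independent signs leaves this matrix unchanged and makes all entries independent. For an $N\times k$ random sign matrix with $k\le N$, the deviation is at most $C\sqrt{k/N}$ with probability at least $1-2e^{-k}$ [16, Theorem 4.6.1]. In particular,

$$|\Xi^\top q|/N\le2\|q\|,\qquad\|\Xi e\|\le2|e|,\qquad|y|\le2/\gamma .$$

**(b)** *If $q$ has at most $\gamma^6N$ nonzero entries, then $|\Xi^\top q|^2=PN\|q\|^2(1+O(\gamma))$.*

For a fixed support of size $k$, this fails with probability at most $2(12/\gamma)^ke^{-\gamma^2P/C}$ [17, Lemma 5.1]. A union bound over supports applies because $\gamma^6\ln(1/\gamma)\ll\gamma^4$.

**(c)** *For all $n$, $s_n^2=\alpha(1+O(\gamma))$.*

Given $\xi_n$, the variables $N^2w_{n,m}^2/P$ with $m\ne n$ are independent, uniformly subexponential and of mean one. Bernstein's inequality applies.

**(d)** *For all $b$ and $v$, $\|z_{\cdot,b}(v)\|^2\le8$.*

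This follows from $\Pr(\chi_N^2>8N)\le e^{-2N}$ and a union bound over $B2^N$ cases.

**(e)** *For all $|y|\le2/\gamma$, $\;|N^{-1}\sum_n\xi_ng(\xi_n\cdot y)-\Gamma(y)|\le C\sqrt\gamma$.*

For fixed $y$ and a unit vector $e$, the terms $(\xi_n\cdot e)g(\xi_n\cdot y)$ are independent and uniformly sub-Gaussian. Their average deviates by $\sqrt\gamma$ with probability at most $2e^{-\gamma N/C}$. A $\sqrt\gamma$-net for $y$ and a $\frac12$-net for $e$ give $e^{O(\gamma^2\ln(1/\gamma))N}$ pairs. By (a), both functions of $y$ are $C$-Lipschitz, which extends the bound from the net.

We now assume (a)–(e) and expand the bias (4). By Eq. (A1), the passive input differs from $L(\xi_n^1m^1/B,\dots,\xi_n^1m^1/B)$ by a vector of norm $O(\gamma+\gamma|y_\perp|)$. The latter expression depends on $n$ only through $\xi_n^1$ and is at most $|m^1|\le1$ in modulus. Since $|\tanh(s+s')-s|\le|s'|+|s|^3$, every state satisfies

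$$a_n/\gamma=\Psi_n+c_0+c_1\xi_n^1+r_n,\qquad |c_0|\le C,\quad|c_1|\le C\gamma|y_1|,\quad\|r\|\le C\gamma(1+|y_\perp|), \tag{A2}$$

where $c_0$ and $c_1$ do not depend on $n$. In particular, $\|a\|\le C\gamma$ for every state.

### A2. Validity of the ensemble average along trajectories

Let $\mathcal E$ be the set of *exceptional* states $v$, those with

$$\Big|N^{-1}\sum_n\xi_n\big(\Psi_n(v)-\mathrm E_\zeta\Psi_n(v)\big)\Big|>\sqrt\gamma .$$

For fixed $v$ and patterns obeying (a), the $\Psi_n(v)$ are independent. Hoeffding's inequality and a $\frac12$-net of directions give

$$\Pr\nolimits_\zeta(v\in\mathcal E)\le5^Pe^{-\gamma N/32}\le e^{-\gamma N/40}. \tag{A3}$$

Put $j_1=\lceil2N\ln(1/\gamma)\rceil$ and $t_1=j_1/N$.

*W.o.p. the network avoids $\mathcal E$ for $t_1\le t\le e^{cN}$. If the initial state is chosen independently of $\zeta$, it also avoids $\mathcal E$ before $t_1$.*

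To prove this, we compare with the *free* dynamics $a\equiv0$, whose law we call $Q$. Such changes of measure are standard for hydrodynamic limits [18]. A step that sets neuron $n$ to $\pm1$ has likelihood ratio $1\pm a_n$. Its conditional second moment under $Q$ is $1+\|a\|^2\le1+C\gamma^2$. Let $v^{(j)}$ be the state after $j\le j_1$ steps. For any starting state and any disorder obeying (a)–(e), the Cauchy–Schwarz inequality gives

$$\Pr(v^{(j)}\in\mathcal E)^2\le e^{C\gamma^2\ln(1/\gamma)N}\,Q(v^{(j)}\in\mathcal E). \tag{A4}$$

If the starting state is independent of $\zeta$, so is the free trajectory. By Eq. (A3), the $\zeta$-average of $Q(v^{(j)}\in\mathcal E)$ is then at most $e^{-\gamma N/40}$.

For an arbitrary starting state, let $N_0$ count the neurons that are never updated in $j_1$ steps. Summing over subsets $S$ of neurons,

$$\mathrm E\,2^{N_0}=\sum_S(1-|S|/N)^{j_1}\le(1+\gamma^2)^N .$$

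Updated spins are uniform under $Q$. Hence $Q(v^{(j_1)}\in\mathcal E)\le e^{\gamma^2N}2^{-N}|\mathcal E|$, and the $\zeta$-average of this bound is at most $e^{\gamma^2N-\gamma N/40}$. We apply it to the last $j_1$ steps before the time of interest.

In both cases, Eq. (A4) and Jensen's inequality show that (a)–(e) hold together with a visit to $\mathcal E$ at a given step with probability at most $e^{-\gamma N/100}$. A union bound over steps proves the claim.

By Eq. (A1) and (c), the law of $(Bu_{n,b}/\gamma)_b$ is within $O(\gamma)$ in total variation of the Gaussian law in Eq. (8) at $s=\xi_n\cdot y$. Thus $\mathrm E_\zeta\Psi_n=g(\xi_n\cdot y)+O(\gamma)$. Define the drive $d=\Xi^\top a/(\gamma N)$. From Eq. (A2), (a) and (e), with errors measured in the Euclidean norm,

$$|d|\le C\ \text{ for all }v,\qquad d=\Gamma(y)+c_1e_1+O(\sqrt\gamma+\gamma|y_\perp|)\ \text{ for }v\notin\mathcal E. \tag{A5}$$

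### A3. Evolution of the overlaps over short time windows

Divide time into windows of length $\eta=\lfloor\gamma^6N\rfloor/N$. Let $v$ and $y$ denote values at the start of a window, $\delta$ an increment over it, and a bar an average over its steps. Within a window $\|v^{(j)}-v\|\le2\gamma^3$, so $|y^{(j)}-y|\le4\gamma^2$.

If $q$ is determined at the start of the window and $\|q\|\le4/\gamma^2$, then w.o.p.

$$N^{-1}q\cdot\delta v=\eta\,\big[N^{-1}q\cdot(\bar a-\bar v)+O(\gamma)\big]. \tag{A6}$$

Indeed, entries with $|q_n|>q_0$ contribute at most $2\|q\|^2/q_0$ to either side. This is below $\gamma\eta$ for a suitable $q_0=q_0(\gamma)$. For the other entries, the difference of the two sides is a martingale with $\eta N$ increments of size at most $4q_0/N$, and Azuma's inequality applies.

Let $J$ be a set of at most $\gamma^{-3}$ patterns and $I$ its complement. Let $y_I$ be $y$ with the entries in $J$ set to zero, and put $\sigma=|y_I|$. We use Eq. (A6) for $q=v$, $q=\Xi e_p/\gamma$ and $q=\Xi y_I/\gamma$. There are polynomially many such vectors per window. Hence w.o.p. Eq. (A6) holds for all of them in all windows up to time $e^{cN}$.

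The choice $q=v$ gives $\|\delta v\|^2=-2N^{-1}v\cdot\delta v=2\eta(1+O(\gamma))$. By (b), $|\delta y|^2=2\lambda\eta(1+O(\gamma))$. The coordinates in $J$ contribute at most $\gamma^{-3}(2\eta/\gamma)^2\le4\gamma\eta$ to this. The other choices of $q$ therefore give

$$\delta y_p/\eta=\bar d_p-y_p+O(\gamma),\qquad \delta(\sigma^2)/\eta=2y_I\cdot(\bar d-y)+2\lambda+O(\gamma). \tag{A7}$$

Taking $J=\emptyset$ yields $\delta|y|^2\le\eta(C-|y|^2)$. Since $|y(0)|^2\le4/\gamma^2$, there is a constant $R$ with $|y|\le R$ for $t_1\le t\le e^{cN}$.

Next put $\rho=\max_{p\in I}|y_p|$, $U=\sum_{p\in J}\xi^py_p+\sigma z$ and $\chi=\mathrm E\,g'(U)$, where the $\xi^p$ are the components of $\boldsymbol\xi$. Following Lindeberg, we replace the signs $\xi^p$, $p\in I$, by Gaussians one at a time. This changes the expectation of a function of $\boldsymbol\xi\cdot y$ with bounded third derivative by $O(\sum_{p\in I}|y_p|^3)=O(\rho\sigma^2)$. Hence $\Gamma_p=\mathrm E[\xi^pg(U)]+O(\rho\sigma^2)$ for $p\in J$. For $p\in I$, averaging over $\xi^p$ gives

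$$\Gamma_p=y_p\,\mathrm E\,g'(\boldsymbol\xi\cdot y)+O(y_p^2)=y_p\,[\chi+O(\rho+\rho\sigma^2)].$$

Suppose that the window avoids $\mathcal E$. Suppose also that either $|y|\le C$, or $J=\{1\}$ and $\sigma\le C$. Then Eqs. (A5) and (A7) give

$$\begin{aligned}
\delta y_p/\eta&=-y_p+\mathrm E[\xi^pg(U)]+O(\rho+\sqrt\gamma+\gamma|y_1|), &&p\in J,\\
\delta y_p/\eta&=[\chi-1+O(\rho)]\,y_p+O(\sqrt\gamma), &&p\in I,\\
\delta(\sigma^2)/\eta&=2\lambda+2(\chi-1)\sigma^2+O(\rho+\sqrt\gamma).
\end{aligned} \tag{A8}$$

### A4. Decay of the signal in the two-variable flow

Consider solutions of Eq. (9) with $\mu(0)^2+\sigma(0)^2\le R^2$ and with gains that are piecewise constant in time. At $\sigma=0$ we read it as an equation for $\sigma^2$. We show that $\mu(t)\to0$, uniformly over these solutions, in two cases:

1. The gains are arbitrary and $\lambda>\kappa_*$.
2. The gains have width $W$ with nondecreasing $h$, and $\lambda>\kappa(W)$.

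The line $\mu=0$ is invariant and the flow is symmetric under $\mu\to-\mu$, so we take $\mu>0$. Since $|g|\le1$ and $|\sigma\chi|=|\mathrm E[zg]|\le1$,

$$\dot\mu\le1-\mu,\qquad |\dot\sigma-\lambda/\sigma+\sigma|\le1. \tag{A9}$$

Define $\sigma_->0$ by $\sigma_-^2+\sigma_-=\lambda/2$, and let $\sigma_+=1+\sqrt\lambda$. For $t\ge1$ we then have $\mu\le\max(R,1)$ and $\sigma_-\le\sigma\le\max(R,\sigma_+)$.

**Case 1.** We first construct $\nu$. The set $\{(A_H(x),K_H(x)):|H|\le1\}$ is compact and convex and contains the origin. It is disjoint from the closed convex set $\{(a,k):a>0,\ ak\ge\kappa x^2\}$. A functional $l_1a+l_2k$ therefore separates them strictly. Its infimum over the second set is positive, which forces $l_1,l_2>0$, and it equals $2x\sqrt{\kappa l_1l_2}$. Normalize this infimum to $2$. Then Eq. (11) holds with $\nu=1/l_1$ and a positive margin.

The functions $A_H$ and $K_H$ are equicontinuous, so the same $\nu$ works near $x$. For each $H$, the positive solutions $\nu$ of $K_H\nu^2/(\kappa x^2)-2\nu+A_H\le0$ form an interval, because the left side is convex or decreasing in $\nu$. A partition of unity thus combines the local choices into a continuous $\nu(x)$.

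The function $\Lambda$ increases with $\mu$ and $x$. It is uniformly bounded above at $t=1$, and uniformly bounded below as long as $\mu\ge\varepsilon$. By Eq. (12), $\mu\ge\varepsilon$ is possible only up to a bounded time.

**Case 2.** Up to a constant, which does not affect Eq. (6), a nondecreasing $H$ is almost everywhere a mixture of steps $\operatorname{sign}(\cdot-s)$ with total mass at most one. For one step,

$$A_s=\Phi(x-s)-\Phi(-x-s)\le A(x),\qquad K_s=A_s-x[\varphi(x-s)+\varphi(x+s)].$$

Both are even in $s$, and

$$\partial_sK_s=2\varphi(x)e^{-s^2/2}\big[xs\cosh(xs)-(1+x^2)\sinh(xs)\big].$$

For $s>0$ this is first negative and then positive. As $K_0=K(x)>0$ and $K_s\to0$ for $s\to\infty$, we obtain $K_s\le K(x)$. Hence $A_H\le A$ and $K_H\le K$.

Let $\hat\mu$ and $\hat X$ be the upper limits, as $t\to\infty$, of the suprema of $\mu(t)$ and $X(t)$ over all solutions. Suppose $\hat\mu>0$, so that $0<\hat X<\infty$. Take $\mu'>\hat\mu$ and $X'>\hat X$, and define $x'$ from them by Eq. (10). Eventually all solutions obey $\mu\le\mu'$ and $x\le x'$, and therefore

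$$\dot\mu\le A(x')-\mu,\qquad \dot X\le X\mu^{-2}[\mu'K(x')-\lambda X^2].$$

It follows that $\hat\mu\le A(x')$ and $\lambda\hat X^2\le\mu'K(x')$. Letting $\mu'\downarrow\hat\mu$ and $X'\downarrow\hat X$, with $x'\to\hat x$, we find

$$\frac1{\hat x^2}=\frac1{\hat X^2}+\frac{\lambda W}{\hat\mu^2}\ge\lambda\Big[\frac1{A(\hat x)K(\hat x)}+\frac W{A(\hat x)^2}\Big].$$

This contradicts $\lambda>\kappa(W)$.

### A5. Loss of memory from arbitrary initial states

We prove the forgetting statements. Result 3 uses Case 1 of App. A4, and Result 1 uses Case 2 with $W=V$.

For Result 2, let $h$ be the function that represents $g$ with width $V/B$ in Sec. II C. Monotonicity of $F$ and the Lipschitz bound on $L$ imply that $h(s)+\gamma s/\Delta$ is nondecreasing. Clipping it to $[-1,1]$ gives a nondecreasing function within $\gamma|s|/\Delta$ of $h$. By Bessel's inequality, this replacement changes $\Gamma(y)$ by $O(\gamma)$ for $|y|\le R$. Equation (A8) thus holds with the modified gain, to which Case 2 applies with $W=V/B$.

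Given $\varepsilon$, choose $t_2$ such that all solutions in App. A4 have $|\mu|\le\varepsilon/2$ from time $t_2$ on. This time does not depend on $\gamma$. Fix a window start $t\ge t_1$ and a pattern $p$, and set

$$J=\{p\}\cup\{p':|y_{p'}(t)|>\gamma\}.$$

Then $|J|\le1+R^2/\gamma^2\le\gamma^{-3}$, and $\rho\le\gamma$ at time $t$. The second line of Eq. (A8) and Gronwall's inequality give $\rho=O(\sqrt\gamma)$ up to time $t+t_2+1$.

The other two lines of Eq. (A8) are now an Euler scheme for $(\mu,\sigma^2)$ in Eq. (9), with $\mu=y_p$ and error $O(\sqrt\gamma)$. In each window the gain is

$$s\mapsto\mathrm E\,g\Big(s+\sum_{p'\in J\setminus\{p\}}\xi^{p'}y_{p'}\Big).$$

This mixture of translates inherits the width, the derivative bounds and any monotonicity of $g$. By Gaussian integration by parts, the vector field is uniformly Lipschitz in $(\mu,\sigma^2)$ on bounded sets. A second use of Gronwall's inequality gives $|y_p|\le\varepsilon/2+O(\sqrt\gamma)$ on $[t+t_2,t+t_2+1]$. Since $t$ and $p$ were arbitrary, the network forgets.

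### A6. Retrieval with step-like dendritic spikes

We first give a trapping criterion. Take $J=\{1\}$, $\mu=y_1$, and an initial state chosen independently of $\zeta$. Let $\mathcal R$ be a region of the $(\mu,\sigma)$ plane defined by finitely many inequalities $Z_i\ge0$, where the $Z_i$ have bounded first and second derivatives near $\mathcal R$. Assume the following, with constants independent of $T$:

- On $\mathcal R$, $\mu$ is bounded away from $0$, and $\sigma$ is bounded away from $0$ and $\infty$.
- For some $\epsilon_0>0$, the flow (9) has $\dot Z_i\ge\epsilon_0$ on $\mathcal R\cap\{Z_i\le\epsilon_0\}$. On this set $\mu$ is bounded, unless $Z_i$ depends on $\sigma$ alone.

*For every sufficiently small $\rho_0$ and then sufficiently small $\gamma$, the conditions $(\mu,\sigma)\in\mathcal R$ and $\max_{p\ge2}|y_p|\le\rho_0\sigma$ persist w.o.p. at all window starts up to time $e^{cN}$.*

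The proof is by induction over windows. If $Z_i>\epsilon_0$, then $Z_i$ stays positive, because $y$ moves by at most $4\gamma^2$. If $Z_i\le\epsilon_0$, Eq. (A8) gives $\delta Z_i/\eta\ge\epsilon_0-O(\rho_0+\sqrt\gamma)>0$. In the ratio $y_p/\sigma$, the terms containing $\chi$ cancel:

$$\frac1\eta\,\delta\Big(\frac{y_p}\sigma\Big)=\frac{y_p}\sigma\Big[-\frac\lambda{\sigma^2}+O(\rho_0)\Big]+O(\sqrt\gamma).$$

So $|y_p|/\sigma$ decreases whenever it lies in $[\rho_0/2,\rho_0]$, and it cannot cross this interval in one window. This proves the criterion. Since $\rho_0$ can be taken arbitrarily small, it implies retrieval.

Now let $h=\operatorname{sign}$ and $\lambda<\kappa(W)$. Here $W=V$ for the standard neuron at $\theta=0$, and $W=V/B$ for the neuron of Result 2. By Eq. (7), there is $x_1$ with $\lambda[1/(AK)+W/A^2]<x_1^{-2}$ at $x_1$. By continuity we can choose $\mu_1,X_1>0$ with

$$\mu_1<A(x_1),\qquad\lambda X_1^2<\mu_1K(x_1),\qquad X_1^{-2}+\lambda W\mu_1^{-2}\le x_1^{-2}.$$

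Take $\mathcal R=\{\mu\ge\mu_1,\ \mu\ge X_1\sigma,\ \sigma_-\le\sigma\le\sigma_+\}$. On this region $x\ge x_1$. By Eq. (10), the flow points strictly inward on the first two sides, which are compact. By Eq. (A9), it does so uniformly on the other two. A threshold $\theta>0$ changes the vector field by $O(\theta T)$, so the criterion also applies for small $\theta T$.

Finally, consider a cue. Given the cue, the $m^p$ with $p\ge2$ are independent averages of $N$ random signs. Hoeffding's and Bernstein's inequalities show that w.o.p. $|\mu-m_0/\gamma|$, $|\sigma^2-\lambda|$ and $\rho$ are all below $\gamma$. Since $\mu_1<1$, $\lambda X_1^2<1$ and $\sigma_-<\sqrt\lambda<\sigma_+$, the cue lies in the trap. This completes Results 1 and 2.

### A7. Retrieval with the optimal non-monotonic neuron

**Shape.** From Eq. (6),

$$A_H=e^{-x^2/2}\!\int H\varphi\,\sinh(xs)\,ds,\qquad K_H=e^{-x^2/2}\!\int H\varphi\,[(1+x^2)\sinh(xs)-xs\cosh(xs)]\,ds .$$

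Fix $x$, and let $(A_0,K_0)$ maximize the product $A_HK_H$. Replacing $H$ by $-H$ if necessary, both are positive. By convexity, a maximizer also maximizes the linear functional $K_0A_H+A_0K_H$. It therefore equals the sign of the kernel,

$$\operatorname{sign}(s)\operatorname{sign}\big[1+x^2+K_0/A_0-xs\coth(xs)\big].$$

This has the form (13).

**A stable fixed point.** Let $\lambda<\kappa_*$. Choose $x$ and $H$ of the form (13) with $A_H,K_H>0$ and $A_HK_H/x^2>\lambda$. Put $\sigma_0=A_H/x$, $g_0(s)=H(s/\sigma_0)$, and

$$M(\mu,\sigma)=\mathrm E\,g_0(\mu+\sigma z),\qquad \ell=\sigma^2(1-\partial_\mu M).$$

At load parameter $\lambda'$, the flow (9) with gain $g_0$ is $\dot\mu=M-\mu$, $\dot\sigma=(\lambda'-\ell)/\sigma$. At the point $(A_H,\sigma_0)$ we have $M=\mu$ and $\ell=A_HK_H/x^2>\lambda$.

As long as $\ell\ge\lambda$, the implicit function theorem continues the solution $\mu(\sigma)$ of $M=\mu$ to smaller $\sigma$. This branch has $\mu\le1$. By local uniqueness it never meets the branch $\mu=0$. Since $\ell\le\sigma^2+\sigma$, the value of $\ell$ falls to $\lambda$ before $\sigma$ reaches zero. The mean value theorem gives a point on the branch with $\ell>\lambda$ and $d\ell/d\sigma>0$.

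Let $\lambda'$ be the value of $\ell$ there, so that this point is stationary. The Jacobian is symmetric because $\partial_\sigma M=\sigma\partial_\mu^2M$. Its first diagonal entry is $-\ell/\sigma^2<0$, and the Schur complement is $-\sigma^{-1}d\ell/d\sigma<0$. It is thus negative definite, and the flow points strictly into a small disc around the point.

With $k=\sqrt{\lambda/\lambda'}<1$, the gain $h(s)=kg_0(s/k)$ has the same flow at load parameter $\lambda$, scaled by $k$. Take $L=0$ and $\Psi(u)=h(\sum_bu_b/\gamma)$. Its gain is $h$ smoothed with width $V/B$. For small $V/B$ the flow still points strictly into the scaled disc, and the criterion of App. A6 applies.

**Initial states.** Let $(\mu^\circ,\sigma^\circ)$ be the centre of the disc. Define $y^\circ$ by $y^\circ_1=\mu^\circ$ and $y^\circ_p=\sigma^\circ/\sqrt{P-1}$ for $p\ge2$. Let $q$ be $\gamma\Xi y^\circ$ with its entries clipped to $[-1,1]$. The variables $(\xi_n\cdot y^\circ)^2\mathbf 1\{|\xi_n\cdot y^\circ|>1/\gamma\}$ are independent and uniformly subexponential, with mean $O(\gamma^2)$. Hence w.o.p. the clipping changes the vector by $O(\gamma^2)$ in $\|\cdot\|$. By (a), $\Xi^\top q/(\gamma N)=y^\circ+O(\gamma)$.

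We round $q$ using a vertex argument as in Ref. [19]. A vertex $q'$ of the polytope $\{q'\in[-1,1]^N:\Xi^\top q'=\Xi^\top q\}$ has at most $P$ entries other than $\pm1$. Rounding these independently and without bias gives a state $v$ with $\mathrm E|\Xi^\top(v-q')|^2\le P^2$. Some state that depends only on the patterns therefore satisfies $|y-y^\circ|\le P/(\gamma N)+O(\gamma)=O(\gamma)$. This completes Result 3.
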